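# How Many Unions? Sharp Limits on the Estimation Step of Union of Intersections

Claude

*Autonomous unpublished manuscript*

## Abstract

Union of Intersections (UoI) builds nested candidate supports, lets each of $B_2$ random training/evaluation splits choose one, and returns the union of the choices. Raising $B_2$ is meant to recover weak features while false positives stay under control. We determine when this succeeds.

We study well-conditioned Gaussian regression with noise level $\sigma$, a fixed number $s$ of true features, $p\to\infty$ and $\log p\le n^{1/5}$. The candidates are computed from the same $n$ observations. They form a chain containing the empty set, the true support, and the true support with one spuriously significant feature added. Each split has $n_1$ training points and a growing number of evaluation points. False positives are excluded, uniformly over coefficients of size at least $b$, if and only if
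$$B_2^2\ll n_1\ll \frac{n}{B_2^2\log p}.$$
Some training size gives uniformly exact recovery if and only if
$$B_2\ll (n/\log p)^{1/4}\qquad\text{and}\qquad b\gg \sigma B_2^{\,1-1/s}\sqrt{\log p/n}.$$
Thus, for $s\ge2$, more splits require stronger signals. Excluding false positives also forces a worst-case squared error of larger order than $\sigma^2B_2\log p/n$. These results hold for the complete $UoI_{Lasso}$ algorithm, run over the whole regularization path, when the features are independent, $p\le n^{1/3}$, and the selection step uses between $2$ and $p^{o(1)}$ bootstraps.

## 1 Introduction

A scientist who fits a sparse model usually reads the selected features as findings. Both the list of features (model selection) and their coefficients (model estimation) must therefore be reliable. Bouchard et al. [4] proposed Union of Intersections for this purpose. Their selection module intersects Lasso supports over $B_1$ bootstrap samples, as in BoLasso [2]. Their estimation module averages the least squares fits that win on $B_2$ held-out samples, so its support is a union.

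The appeal of the method is that the two operations should offset each other. The preliminary theory in [4] treats a stability selection variant, with training and evaluation sets of size proportional to $n$. It states that false positives are avoided with probability $p_W^{B_2}$, where $p_W\to1$. It also states that sizeable coefficients are missed with probability at most $(1-p_W)^{B_2}$, and that the squared error is $O(\sigma^2\log p/n)$.

Other ways of combining splits are well understood. When evaluation losses are averaged, Shao [10] and Zhang [14] showed that consistent selection calls for a vanishing training fraction. Feng and Yu [6] gave sufficient conditions of this kind in high dimensions, with candidates computed from the full sample. Yang [13] studied voting across splits. Averaging the winning fits is known as aggregated hold-out, for which Maillard, Arlot and Lerasle [9] proved prediction guarantees. These results do not describe the support of the average, which is set by the most extreme of the $B_2$ splits. It is also well known that evaluating features on the data that selected them is optimistic [1].

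In this paper we give necessary and sufficient conditions for the union to be correct, jointly in the number of splits, the training size, the dimension and the signal strength. We work with Gaussian data, fixed sparsity and nested candidates. We know of no earlier conditions of this kind for the union. They show that, once the union step has a spurious feature to reject, no tuning of it delivers the selection and estimation guarantees above together. We also find the exact effect of $B_2$ on false positives, in the large-sample limit, for candidates fixed in advance.

## 2 Union of Intersections (UoI)

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$Y=X^\top\beta+\varepsilon,\qquad X\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2)\text{ independent of }X. \tag{1}$$
Let $S$ be the support of $\beta$. Let $\Theta(b)$ be the set of vectors with exactly $s$ nonzero entries, each at least $b$ in absolute value.

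**The selection module.** This module returns a family $\mathcal C$ of supports. It may use all of the data and its own randomness. In $UoI_{Lasso}$, the candidate at penalty $\lambda$ is the intersection of the Lasso supports from $B_1$ bootstrap samples of the pairs $(X_i,Y_i)$.

**The estimation module.** Discard candidates with more than $n_1$ features, since their least squares fits are not unique. Then repeat the following $B_2$ times, independently.

1. Partition the observations uniformly at random into a training set $T$ of size $n_1$ and an evaluation set $E$ of size $n_2=n-n_1$.
2. Fit every candidate by ordinary least squares (OLS) on $T$.
3. Select the fit with the smallest mean squared error $L_E$ on $E$.

The output $\hat\beta$ is the average of the selected fits, and $\hat S$ is the union of the selected candidates.

## 3 Results

### 3.1 Assumptions

The quantities $p,n_1,B_1,B_2$ and $b$ are deterministic sequences indexed by $n$. Assumption (A1) concerns the model and (A2) the splits. Assumption (A3) says that the selection module ranks the true features first, and that the next feature it offers looks significant on the full sample. We write RSS for the full-sample residual sum of squares.

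- **(A1)** Model (1) holds, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The numbers $s\ge1$, $\kappa$ and $\sigma$ are fixed, $p\to\infty$, and $\log p\le n^{1/5}$.
- **(A2)** $n_1\ge s+1$ and $n_2\to\infty$.
- **(A3)** For some constant $c_0>0$, the following event $G$ has probability tending to one uniformly on $\Theta(b)$. The family $\mathcal C$ is totally ordered by inclusion, and it contains $\emptyset$, $S$, and a set $S\cup\{\hat\jmath\}$ with
$$\mathrm{RSS}(S)-\mathrm{RSS}(S\cup\{\hat\jmath\})\ge c_0\sigma^2\log p.$$

### 3.2 Exact Conditions for Control of False Positives and False Negatives

**Theorem 1.** *Assume (A1)–(A3).*

*(a)* **False positives:** *$\sup_{\beta\in\Theta(b)}P(\hat S\not\subseteq S)\to0$ if and only if*
$$\frac{B_2^2}{n_1}\to0\qquad\text{and}\qquad\frac{B_2^2\,n_1\log p}{n}\to0. \tag{2}$$

*(b)* **Exact recovery:** *$\inf_{\beta\in\Theta(b)}P(\hat S=S)\to1$ if and only if (2) holds and*
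$$B_2\left(\sqrt{n_1}\,b/\sigma\right)^s\to\infty. \tag{3}$$
*A training size with this property exists if and only if*
$$\frac{B_2^4\log p}{n}\to0\qquad\text{and}\qquad\frac{b}{\sigma B_2^{1-1/s}\sqrt{\log p/n}}\to\infty. \tag{4}$$

*(c)* **Estimation accuracy:** *If (2) holds, then for some sequence $\beta\in\Theta(b)$,*
$$\frac{\|\hat\beta-\beta\|^2}{\sigma^2B_2\log p/n}\to\infty\quad\text{in probability.}$$

**Comments.**

(i) **Two sources of false positives.** With strong signals, one split admits a false feature with probability of order $n_1^{-1/2}+\sqrt{n_1\log p/n}$, when this quantity is small. The second term comes from the apparent significance of $\hat\jmath$. The first would remain even with unlimited evaluation data, because adding a noise feature occasionally improves the fitted coefficients of the true ones. Balancing the two terms gives the ceiling $(n/\log p)^{1/4}$ on $B_2$.

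(ii) **False negatives.** At a fixed training size, $B_2$ splits lower the detectable signal by a factor $B_2^{1/s}$. Controlling false positives forces $\sqrt{n_1}$ down by a factor $B_2$. For $s\ge2$ the loss exceeds the gain.

(iii) **Relation to the original guarantee.** Proportional splits violate (2) for every $B_2$. By part (c), no other split size gives both uniform control of false positives and error $O(\sigma^2\log p/n)$. If the penalty grid is restricted so that no candidate contains a false feature, then (A3) fails and there is nothing to reject. Lemma 4 of [4] relies on the evaluation loss to enforce this restriction, treating under-penalized candidates as having of order $p$ features. Theorem 1 shows that such a conclusion fails on chains satisfying (A3).

(iv) **The dependence on $B_2$ is due to the union.** Suppose (2) and (3) hold for a single split. By Markov's inequality, a majority of any number of splits then selects $S$ with probability tending to one. With a suitable training size, majority voting needs only $b\gg\sigma\sqrt{\log p/n}$.

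(v) **Uniformity.** The lower bound on false positives uses large coefficients, and the lower bound on false negatives uses coefficients equal to $b$. The theorem concerns one training size that must serve all of $\Theta(b)$.

### 3.3 The Limits Apply to the Complete $UoI_{Lasso}$ Algorithm

**Theorem 2.** *Assume (A1) and (A2) with $\Sigma=I$ and $p\le n^{1/3}$. Let $B_1\ge2$ and $\log B_1=o(\log p)$, and let $\mathcal C$ consist of the BoLasso supports for all $\lambda>0$. There is a constant $C_0$ such that (A3) holds whenever $b\ge C_0\sigma\sqrt{\log p/n}$. For this algorithm, Theorem 1(b) holds for every sequence $b>0$.*

Assumption (A3) also covers other modules, with correlated features and $p\gg n$. For example, take the empty set, the output of any selector that is uniformly consistent on $\Theta(b)$, and the sets obtained from that output by forward selection. The RSS condition follows from (7) below, by Sudakov's inequality and Gaussian concentration applied conditionally on the noise.

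### 3.4 False Positives Accumulate Even When the Candidates Are Fixed

Choosing the candidates independently of the data does not rescue proportional splits.

**Theorem 3.** *Fix $p,\beta,\sigma$ and a nonsingular $\Sigma$ in (1). Let the candidates be $S\cup\{j_1,\dots,j_k\}$ for $0\le k\le q$, where $j_1,\dots,j_q$ are fixed distinct false features, together with any subsets of $S$. Suppose $n_2/n_1\to\alpha^2$ with $0<\alpha<\infty$. For fixed $B_2=B$, the number $|\hat S\setminus S|$ converges in law as $n\to\infty$ to a variable $F_{B,q}$ with the following properties.*

*(a)* **Probability of no false positives:** *For fixed $q$, as $B\to\infty$,*
$$P(F_{B,q}=0)\sim B^{-(1+\frac12+\dots+\frac1q)}\prod_{k=1}^q\frac{2\,\Gamma(1+1/k)}{r\,v_k^{1/k}},\qquad r=\frac{\alpha^2+1}{\alpha(\alpha^2+2)},$$
*where $v_k$ is the volume of the unit ball in $\mathbb R^k$.*

*(b)* **Number of false positives:** *If $B\to\infty$ and $q/\log B\to\infty$, then $F_{B,q}/\log B\to1/I_\alpha$ in probability. Here $I_\alpha=-\min_{t\ge0}\psi(t)>0$ and*
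$$\psi(t)=t+\frac{2t^2}{\alpha^2\{1+2(\alpha^2+2)t\}}-\frac12\log\{1+2(\alpha^2+2)t\}.$$

## 4 Discussion

A union keeps every mistake made by any split. To keep its false positives rare, each split must be made more conservative as $B_2$ grows. Under (A1)–(A3), with at least two true features, this costs more power than the extra splits return. When the support is to be interpreted, the results favor voting across splits and then refitting on the full sample. Our proofs use Gaussian rows, fixed sparsity and splits drawn without replacement. Growing sparsity and data-dependent training sizes remain open.

## A Additional Material

Section A.1 collects notation and tools. Sections A.2–A.5 prove Theorem 1, Section A.6 proves Theorem 2, and Section A.7 proves Theorem 3.

### A.1 Notation and Tools

Set $\sigma=1$ and $B=B_2$, and define
$$\tau=\sqrt{\log p/n},\qquad \eta=\sqrt{n_1}\,\tau,\qquad \rho=n_1^{-1/2}+\eta\ \ge\ 2\sqrt\tau.$$
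Condition (2) says that $B\rho\to0$. Estimates are for large $n$ and are uniform on $\Theta(b)$. The positive constants $c,C$ do not depend on $n$ or $\beta$ and may change between lines. Standard Gaussian and Bernstein bounds are used as in [12].

For a set $A$ of observations, write $\langle f,g\rangle_A=|A|^{-1}\sum_{i\in A}f_ig_i$, with norm $\|f\|_A$. The subscript $n$ denotes the full sample, and $\hat\Sigma_A$ has entries $\langle X_j,X_l\rangle_A$. The symbols $P^*$ and $\mathbb E^*$ refer to one random split, with the data and candidates held fixed.

**The full sample.** Let $U=\Sigma_{SS}^{-1/2}X_S$. For $j\notin S$, let $V_j$ be the population residual of $X_j$ on $X_S$, scaled to unit variance. Then $(U,V_j,\varepsilon)$ is standard normal. Let $\mathcal V$ consist of all $X_j$, all $V_j$, and the coordinates of $U$. Let $\Omega$ be the event that
$$\begin{aligned}
&|\langle f,g\rangle_n-\mathbb Efg|\le C\tau,\quad \|f^4\|_n\le C &&\text{for } f,g\in\mathcal V\cup\{\varepsilon\},\\
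&|\langle\varepsilon f,\varepsilon g\rangle_n-\mathbb Efg|\le C\tau &&\text{for } f,g\in\mathcal V.
\end{aligned}\tag{5}$$
Then $P(\Omega)\to1$. The inner product bounds follow from Bernstein's inequality, applied conditionally on the noise in the second line. The moment bound fails with probability at most $Cp\exp(-cn^{1/4})$, by Gaussian concentration of the $\ell_8$ norm.

On $\Omega$, the variance formula for sampling without replacement gives
$$\mathbb E^*\big(\langle f,g\rangle_A-\langle f,g\rangle_n\big)^2\le C\,\frac{n-|A|}{n|A|}\qquad(A=T,E). \tag{6}$$
Projecting out $U$ gives, on $\Omega$ and uniformly in $j\notin S$,
$$\mathrm{RSS}(S)-\mathrm{RSS}(S\cup\{j\})=n\,(1+O(\tau))\big(\langle V_j,\varepsilon\rangle_n+O(\tau^2)\big)^2. \tag{7}$$

**Training sets.** Consider a permutation-invariant event of $n_1$ observations that has probability $Q$. Let $\pi$ be the fraction of training sets on which it holds, and put $N=\lfloor n/n_1\rfloor$. Hoeffding's representation of a U-statistic as an average of means of $N$ independent terms [7, Section 5] gives
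$$\mathbb E e^{tN\pi}\le\exp\{NQ(e^t-1)\}\qquad(t\in\mathbb R).$$
Hence, for $0<\delta\le1$,
$$P(|\pi-Q|\ge\delta Q)\le2\exp(-\delta^2NQ/3). \tag{8}$$

Now take $M$ such events, each of probability at most $Q$. Choose one of them using the whole sample but not the split. Applying Jensen's inequality to the largest of the $M$ fractions gives, for $t>0$,
$$P(\text{the chosen event holds on }T)\le\frac1t\left(\frac{\log M}{N}+(e^t-1)Q\right). \tag{9}$$
The principle that a small random subsample is little affected by an adaptive choice also underlies [3].

Let $u_0$ be the error of the training fit on $S$, and put $H=\sqrt{n_1}\|u_0\|$. The vector $\Sigma_{SS}^{1/2}u_0$ is distributed as a standard normal vector divided by an independent $\chi_{n_1-s+1}$ variable. So, when $n_1\to\infty$,
$$\mathbb EH^4\le C,\qquad c\min(1,y)^s\le P(H\le y)\le Cy^s, \tag{10}$$
and $P(H>y)$ is bounded away from zero for bounded $y$.

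**Evaluation sets.** Call $E$ *regular* if
$$\max_j|\langle X_j,\varepsilon\rangle_E|\le C\tau,\qquad \max_{j,l}|(\hat\Sigma_E-\Sigma)_{jl}|\le\rho,$$
and $\|u\|^2/(2\kappa)\le\|X^\top u\|_E^2\le2\kappa\|u\|^2$ for every $n_1$-sparse $u$. If $\rho\to0$, then
$$P(\Omega\cap\{E\text{ is not regular}\})\le C\rho. \tag{11}$$

To see this, note that $n_1\log p=o(n)$, so the sparse eigenvalue bounds fail with probability at most $e^{-cn}$. The entrywise bound fails with probability at most $2p^2e^{-cn\rho^2}=o(\rho)$. Finally,
$$\mathbb E\max_j\Big|\sum_{i\in T}X_{ij}\varepsilon_i\Big|\le C\sqrt{n_1\log p},$$
so this maximum exceeds $n\tau$ with probability at most $C\sqrt{n_1/n}\le C\rho$. Subtracting the training sums from the full sums in (5) gives the remaining bound.

We will use regularity through the identity
$$L_E(\beta+u)-L_E(\beta)=\|X^\top u\|_E^2-2\langle X^\top u,\varepsilon\rangle_E. \tag{12}$$

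### A.2 Proof of Theorem 1

The proof rests on three lemmas, each under (A1)–(A3). The first two bound the chance of a false positive in one split from above and below. The third treats false negatives.

**Lemma 1.** *If $\rho\to0$, the probability that $G\cap\Omega$ holds and a given split selects a false feature is at most $C\rho$.*

**Lemma 2.** *Suppose that $\eta\to0$ or that $\inf_n\eta>0$. There is $c>0$ such that, with probability tending to one,*
$$P^*\big(S\cup\{\hat\jmath\}\text{ has strictly smaller evaluation loss than }S\big)\ge c\min(1,\rho).$$

**Lemma 3.** *Suppose $B\rho\to0$. Then $\inf_{\Theta(b)}P(\hat S=S)\to1$ if and only if $B(\sqrt{n_1}\,b)^s\to\infty$.*

We also need a *strong sequence*. This is $\beta=M_n1_S$, with $M_n\ge b$ so large that $S$ beats all of its proper subsets in all $B$ splits with probability tending to one. Such an $M_n$ exists. For fixed $n$, the loss of $S$ does not depend on $M_n$, while the loss of each proper subset tends to infinity almost surely as $M_n\to\infty$.

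**Part (a).** If $B\rho\to0$, Lemma 1 gives
$$P(\hat S\not\subseteq S)\le P(G^c)+P(\Omega^c)+CB\rho\to0.$$
Otherwise, pass to a subsequence on which $B\rho$ is bounded below and Lemma 2 applies. The splits are conditionally independent. So some split prefers $S\cup\{\hat\jmath\}$ to $S$ with probability at least
$$1-\exp\{-cB\min(1,\rho)\}-o(1),$$
which is bounded away from zero. For a strong sequence, the winner of that split is not a subset of $S$, except on an event of vanishing probability.

**Part (b).** The first claim follows from part (a) and Lemma 3. Conditions (2) and (3) imply (4), because $\rho\ge2\sqrt\tau$ and
$$\frac{b}{B^{1-1/s}\tau}=\frac{B^{1/s}\sqrt{n_1}\,b}{B\eta}.$$
Conversely, under (4), take $n_1=\lceil\delta_n^2/(B\tau)^2\rceil$ with $\delta_n\to0$ sufficiently slowly.

**Part (c).** Take a strong sequence. By part (a), all splits select $S$ with probability tending to one. It therefore suffices to consider the average of the $B$ fits on $S$.

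Fix $j\in S$, and condition on the design and the splits. Coordinate $j$ of this average is an unbiased estimator $\sum_iw_iY_i$. Its weights are supported on the union $R$ of the training sets, and $\sum_iw_iX_{ij}=1$. By Cauchy–Schwarz, its error is centered normal with variance at least $1/\sum_{i\in R}X_{ij}^2$.

Since $\mathbb E\sum_{i\in R}X_{ij}^2\le\kappa Bn_1$, the error is at most $M\sqrt B\,\tau$ in absolute value with probability at most $CMB\eta$. This tends to zero for every fixed $M$. ∎

### A.3 Proof of Lemma 1

Let $D=\min(n_1,p)-s$. List distinct false features $j_1,\dots,j_D$ so that, on $G$, every retained candidate containing a false feature has the form
$$S_k=S\cup\{j_1,\dots,j_k\}.$$
Off $G$, use any fixed list. The list does not depend on the split. Let $u_k$ be the error of the training fit on $S_k$.

For a fixed set of at most $n_1$ columns, the training design has squared operator norm above $12\kappa n_1$ with probability at most $e^{-n_1}$. Apply (9) with $M\le p^{n_1}$ and $t=n_1$. It shows that
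$$\|X_{T,S_D}\|_{\rm op}^2\le12\kappa n_1 \tag{13}$$
except with probability $2\eta^2+1/n_1\le C\rho$.

By (11), we may now assume (13) and that $E$ is regular. Put $K=\lceil1/\rho\rceil$. A selected $S_k$ must do at least as well as $S$ on $E$.

**Candidates with $1\le k\le K$.** Let $v=u_k-u_0$. If $S_k$ is selected, then
$$\|X^\top v\|_E^2\le2\langle X^\top v,\varepsilon\rangle_E-2v^\top\hat\Sigma_Eu_0.$$
Let $\Pi_k$ be the projection onto the columns of $X_{T,S_k}$, with $S_0=S$. Then $X_Tv=(\Pi_k-\Pi_0)\varepsilon_T$, so $v^\top\hat\Sigma_Tu_0=0$. We may therefore replace $\hat\Sigma_E$ by $\hat\Sigma_E-\hat\Sigma_T$ in the last term.

Define
$$M_k=\sqrt{n_1/k}\;\|(\hat\Sigma_T-\Sigma)_{S_k,S}\|_F.$$
Regularity gives $\|v\|\le C\sqrt k\,\{\tau+\rho(1+M_k)\|u_0\|\}$. Combining this with (13),
$$\|(\Pi_k-\Pi_0)\varepsilon_T\|^2\le Ck\rho^2(1+H)^2(1+M_k)^2. \tag{14}$$
This event involves only the training observations.

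For a deterministic list, the left side of (14) is $\chi^2_k$ and is independent of $(X_T,u_0)$. Also $\mathbb EM_k^4\le C$ and $\mathbb EH^4\le C$. Since
$$P(\chi_k^2\le ky)\le\min\{1,(ey)^{k/2}\},$$
the probability of (14) is at most $C\rho$ for $k=1$, and at most $C\rho^2$ for each $k\ge2$. The union over $k\le\min(K,D)$ thus has probability at most $C\rho$.

For the data-dependent list, apply (9) with $M\le p^K$ and $t=1$. The resulting bound is $2K\eta^2+C\rho\le C\rho$.

**Candidates with $k>K$.** If $S_k$ is selected, then (12) and regularity give $\|u_k\|\le C(\|u_0\|+\sqrt k\,\tau)$. The normal equations and (13) then give
$$n_1^{-1/2}\|X_{T,S_k}^\top\varepsilon_T\|\le C(H+\eta\sqrt k).$$
Choose $m\in\{K,2K,4K,\dots\}$ with $m<k\le2m$. Set
$$\xi_i=\varepsilon_i(X_{ij_1},\dots,X_{ij_m}),\qquad W_m=n_1^{-1/2}\sum_{i\in T}(\xi_i-\bar\xi),$$
where $\bar\xi$ is the full-sample mean. On $\Omega$ we have $\|\bar\xi\|\le C\tau\sqrt m$, so $\|W_m\|\le C(H+\eta\sqrt m)$.

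For any small constant $c$, we have $H^2\le cK$ except with probability $O(1/K)$. Since $\eta\to0$, it remains to bound the probability that $\|W_m\|^2\le m/(4\kappa)$ for one of these $m$.

Fix data in $\Omega$ and the list. Let $\Gamma$ be the empirical covariance matrix of the $\xi_i$. By (5), its entries are within $C\tau$ of the corresponding entries of $\Sigma$. Therefore
$$\mathbb E^*\|W_m\|^2=\frac{n-n_1}{n-1}\operatorname{tr}\Gamma\ge\frac m{2\kappa}.$$
A convex function of a sample sum has no larger mean without replacement than with replacement ([7, Theorem 4], whose proof applies to vectors). Thus
$$\mathbb E^*\|W_m\|^4\le(\operatorname{tr}\Gamma)^2+2\|\Gamma\|_F^2+\frac1{n_1n}\sum_{i=1}^n\|\xi_i-\bar\xi\|^4.$$
By (5), $\|\Gamma\|_F^2\le C(m+m^2\tau^2)$, and the last term is at most $Cm^2/n_1$. Chebyshev's inequality now yields
$$P^*\Big(\|W_m\|^2\le\frac m{4\kappa}\Big)\le C\Big(\frac1m+\frac{n_1}n+\tau^2+\frac1{n_1}\Big).$$
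There are at most $C\log\min(p,n_1)$ values of $m$. The sum of these bounds is at most
$$C\Big(\frac1K+\eta^2+\frac{\log n_1}{n_1}\Big)\le C\rho.\qquad∎$$

### A.4 Proof of Lemma 2

Work on $G\cap\Omega$. By (7), one of the two choices $V=\pm V_{\hat\jmath}$ satisfies
$$\mu:=\langle V,\varepsilon\rangle_n\ge c_1\tau,\qquad c_1=\sqrt{c_0}/2.$$
Let $a$ and $u$ be the training OLS coefficients of $V$ and $\varepsilon$ on $U$. Put
$$\tilde V=V-U^\top a,\qquad\tilde\varepsilon=\varepsilon-U^\top u,\qquad\gamma=\frac{\langle\tilde V,\tilde\varepsilon\rangle_T}{\|\tilde V\|_T^2}.$$
The fits on $S$ and $S\cup\{\hat\jmath\}$ have residuals $\tilde\varepsilon$ and $\tilde\varepsilon-\gamma\tilde V$. So the larger model has strictly smaller loss whenever
$$0<\gamma\,\|\tilde V\|_E^2<2\langle\tilde V,\tilde\varepsilon\rangle_E. \tag{15}$$

**Case 1: $\eta\to0$.** By (6), all inner products on $E$ among $V$, $\varepsilon$ and the coordinates of $U$ are within $c_1\tau/2$ of their full-sample values, except with $P^*$-probability $O(\eta^2)=o(\rho)$.

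For a small constant $\delta>0$, consider the training event
$$\|a\|,\|u\|\le\frac\delta{\sqrt{n_1}},\qquad a^\top u\ge\frac{\delta^2}{2n_1},\qquad0<\gamma<\delta^3\Big(\tau+\frac1{n_1}\Big). \tag{16}$$
When both events hold, $\|\tilde V\|_E^2\le2$ and
$$\langle\tilde V,\tilde\varepsilon\rangle_E\ge\frac{c_1\tau}2-C\delta\tau+\frac{\delta^2}{2n_1}\ge\delta^3\Big(\tau+\frac1{n_1}\Big),$$
provided $\delta$ is small enough. Hence (15) holds.

We next bound the probability $Q$ of (16) for a deterministic choice of $V$. Given $U_T$, the vectors $a$ and $u$ are independent $N(0,(U_T^\top U_T)^{-1})$. The first two conditions in (16) have positive probability for every $n_1\ge s+1$, and this probability has a positive limit as $n_1\to\infty$. It is therefore bounded below.

Independently of $(a,u)$, the variable $\sqrt{n_1-s}\,\gamma$ has Student's $t_{n_1-s}$ law. Since $\sqrt{n_1}(\tau+1/n_1)=\rho\le2$, we obtain $Q\ge c\rho$.

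Now $NQ\ge c\log p/\eta$. By (8), with probability tending to one, (16) holds on a fraction at least $Q/2$ of the training sets, simultaneously for all of the at most $2p$ choices $\pm V_j$. Subtracting the $o(\rho)$ exceptional fraction proves the claim.

**Case 2: $\eta\ge\eta_0>0$.** Here $n_1^{-1/2}=O(\tau)$ and $n_2\to\infty$. By (5) and (6), the inner products among $U,V,\varepsilon$ differ from their population values by $O_{P^*}(\tau)$ on $T$ and by $o_{P^*}(1)$ on $E$. These bounds are uniform over $G\cap\Omega$. In particular $a,u=O_{P^*}(\tau)$, and
$$\gamma\|\tilde V\|_E^2=\langle V,\varepsilon\rangle_T+o_{P^*}(\tau),\qquad\langle\tilde V,\tilde\varepsilon\rangle_E=\langle V,\varepsilon\rangle_E+o_{P^*}(\tau).$$

If $\mu/2\le\langle V,\varepsilon\rangle_T\le\mu$, then $\langle V,\varepsilon\rangle_E\ge\mu$, because $\mu$ is a weighted average of the two. On this event (15) holds, apart from a set of vanishing $P^*$-probability.

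The Berry–Esseen theorem for sampling without replacement [8] bounds the Kolmogorov distance between the standardized training mean and $N(0,1)$ by $C\sqrt{n/(n_1n_2)}$ times the standardized third absolute moment of the population. By (5), the numbers $V_i\varepsilon_i$ have empirical variance $1+o(1)$ and a bounded third moment, so this distance tends to zero.

The training mean is centered at $\mu$ and has standard deviation at most $2/\sqrt{n_1}$. The event above therefore has $P^*$-probability at least $\Phi(c_1\eta_0/4)-\tfrac12-o(1)$, where $\Phi$ is the standard normal distribution function. ∎

### A.5 Proof of Lemma 3

Put $x=\sqrt{n_1}\,b$. By (11) and Lemma 1, with probability tending to one, $G$ holds, all $B$ evaluation sets are regular, and no split selects a false feature.

**Sufficiency.** Suppose $Bx^s\to\infty$. Eventually $x^s\ge1/B$, so $x\ge1/B$ and $\tau/b=\eta/x\le B\eta\to0$.

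A fit on a proper subset of $S$ has error of norm at least $b$. On a regular evaluation set, its excess loss (12) is at least $b^2/(4\kappa)$. If $H\le x/(4\kappa)$, the excess loss of the fit on $S$ is at most $b^2/(8\kappa)+o(b^2)$. It thus suffices that some split has $H\le x/(4\kappa)$.

By (10), this training event has probability $Q\ge c\min(1,x)^s\ge c/B$. Hence $NQ\ge c/(B\eta^2)\to\infty$. By (8), the fraction $\pi$ of training sets on which it holds satisfies $\pi/Q\to1$ in probability.

Along subsequences with $x\to\infty$ we have $Q\to1$. Along subsequences with $x$ bounded we have $BQ\to\infty$. In both cases $\mathbb E(1-\pi)^B\to0$.

**Necessity.** Suppose $Bx^s$ is bounded along a subsequence, and take $\beta=b1_S$. On $G$ the candidates are nested, so $\hat S=S$ requires some split to select $S$. In that split the fit $\theta=\beta+u_0$ does at least as well as the empty model:
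$$\|X^\top\theta\|_E^2\le2\langle X^\top\theta,X^\top\beta+\varepsilon\rangle_E.$$
Regularity gives $\|\theta\|\le C(b+\tau)$, and hence $H\le C(x+\eta)$.

Let $Q$ and $\pi$ now refer to this last training event. By (10), $BQ\le CB(x+\eta)^s$ is bounded. Also $Q\le1-c$, because $x$ is bounded. By Jensen's inequality, the event occurs in no split with probability
$$\mathbb E(1-\pi)^B\ge(1-Q)^B\ge e^{-BQ/c}.$$
This is bounded away from zero. ∎

### A.6 BoLasso Candidates: Proof of Theorem 2

Let $w_i^k$ be the multiplicity of observation $i$ in bootstrap sample $k$. Normalize its Lasso objective as
$$\frac1{2n}\sum_iw_i^k(Y_i-X_i^\top\theta)^2+\lambda\|\theta\|_1.$$
Define
$$\Gamma^k=\frac1n\sum_iw_i^kX_iX_i^\top,\qquad z^k=\frac1n\sum_iw_i^k\varepsilon_iX_i,\qquad z=\frac1n\sum_i\varepsilon_iX_i.$$
With probability tending to one, all weights are at most $\log n$. Bernstein's inequality then puts all entries of all $\Gamma^k-I$ below $n^{-1/2}\log^2n$ in absolute value, again with probability tending to one. Since $p\le n^{1/3}$, we may assume that
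$$\max_k\|\Gamma^k-I\|_{\infty\to\infty}\le\delta_n:=n^{-1/10}. \tag{17}$$

**The candidates form a chain.** The Lasso path is continuous and piecewise linear [5]. On a piece with active set $A$ and signs $\zeta_A$,
$$\frac{d\theta_A}{d\lambda}=-(\Gamma^k_{AA})^{-1}\zeta_A.$$
By (17), this vector has signs $-\zeta_A$. So, as under the positive cone condition of [5], no feature leaves as $\lambda$ decreases.

Feature $j$ is therefore active exactly when $\lambda<\lambda_j^k$, for an entry time $\lambda_j^k$ that is almost surely positive. The BoLasso support is $\{j:\lambda<\Lambda_j\}$, where $\Lambda_j=\min_k\lambda_j^k$. These sets form a chain containing $\emptyset$.

**Features enter one at a time.** Write $\Gamma=\Gamma^k$ and $y=n^{-1}\sum_iw_i^kY_iX_i$. If $A$ is the active set at $\lambda_j^k$, the optimality conditions give
$$\lambda_j^k=\frac{y_j-\Gamma_{jA}\Gamma_{AA}^{-1}y_A}{\zeta_j-\Gamma_{jA}\Gamma_{AA}^{-1}\zeta_A},\qquad\zeta_j=\pm1.$$
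Given the design and weights, this is one of finitely many linear forms in the response vector.

By (17), each form associated with feature $j$ takes the value $\pm1+O(\delta_n)$ at column $j$ of the design, and the value $O(\delta_n)$ at every other column. Forms associated with different features are therefore distinct. The response has a conditional density, so the $\Lambda_j$ are almost surely distinct.

**The scores.** Put $d_j^k=z_j^k-z_j$. Given the noise and the weights, the vectors $(z_j,d_j^1,\dots,d_j^{B_1})$ are centered Gaussian and independent across $j$. The entries of $n$ times their covariance matrix are the sample means of
$$\varepsilon_i^2,\qquad\varepsilon_i^2(w_i^k-1),\qquad\varepsilon_i^2(w_i^k-1)(w_i^l-1).$$
Each differs from the corresponding entry of the identity matrix by $O(1/n)$ in mean square. As $B_1=n^{o(1)}$, all of these differences are uniformly $o_P(1)$.

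Gaussian maximal bounds now give, with probability tending to one,
$$\max_{j,k}|z_j^k|\le C\tau,\qquad\max_{j\notin S}|z_j|=(\sqrt2+o(1))\tau,\qquad\max_j\min_{k\le2}|d_j^k|\le(1+o(1))\tau. \tag{18}$$
For the last bound, use $\min(|d^1|,|d^2|)\le\max_\pm|d^1\pm d^2|/2$. Each variable $(d^1\pm d^2)/2$ has variance $(1+o(1))/(2n)$.

Let $j^*$ maximize $|z_j|$ over $j\notin S$. Regress each $d_j^k$ on $z_j$. The coefficients are $o(1)$, and the residuals are independent of $z$. Hence
$$\max_k|d_{j^*}^k|=o_P(\tau)+O_P\big(\sqrt{\log B_1/n}\big)=o_P(\tau). \tag{19}$$

**The order of entry.** The optimality conditions also give
$$\theta=\beta+(\Gamma^k)^{-1}(z^k-\lambda\zeta),\qquad\|\zeta\|_\infty\le1.$$
At $\lambda=\lambda_j^k$ we have $\theta_j=0$ and $|\zeta_j|=1$. Thus (17) and (18) yield
$$\lambda_j^k=(1+o(1))\,|\beta_j+z_j^k|+o(\tau),$$
uniformly in $j$, $k$ and $\beta$. If $b\ge C_0\tau$ with $C_0$ large, all true features enter first.

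The next feature $\hat\jmath$ satisfies, by (18) and (19),
$$(\sqrt2-o(1))\tau\le\Lambda_{j^*}\le\Lambda_{\hat\jmath}\le|z_{\hat\jmath}|+(1+o(1))\tau.$$
So $|z_{\hat\jmath}|\ge0.4\tau$, and (7) gives (A3) with $c_0=1/10$.

**Arbitrary $b$.** Conditions (2) and (3) imply $b/\tau\to\infty$, so they are sufficient. Conversely, uniform recovery on $\Theta(b)$ implies uniform recovery on $\Theta(b')$, where $b'=\max(b,C_0\tau)$. Theorem 1 gives (2) and (3) for $b'$. Then $b'/\tau\to\infty$, so $b'=b$ eventually. ∎

### A.7 Fixed Candidates: Proof of Theorem 3

We reduce the problem to a random walk, as is classical for nested models [11, 14]. Orthonormalize the features in the population, taking $S$ first and then $j_1,\dots,j_q$. This changes no fitted predictor on the supersets of $S$. Call the last $q$ variables $V_1,\dots,V_q$.

Given the splits, whose overlap proportions converge in probability, the central limit theorem gives, jointly over $i\le q$ and $l\le B$,
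$$\sqrt n\,\langle V_i,\varepsilon\rangle_{T_l}\Rightarrow Z_i+\alpha W_{il},\qquad\sqrt n\,\langle V_i,\varepsilon\rangle_{E_l}\Rightarrow Z_i-W_{il}/\alpha.$$
All $Z_i$ and $W_{il}$ are independent standard normal variables. The sample Gram matrices converge to the identity, and proper subsets of $S$ lose with probability tending to one.

By (12), $n$ times the difference between the losses of candidate $k$ and of $S$ in split $l$ converges to $\sum_{i\le k}\xi_{il}$, where
$$\xi_{il}=(Z_i+\alpha W_{il})\big((\alpha+2/\alpha)W_{il}-Z_i\big).$$
The limit has no ties almost surely. Therefore
$$F_{B,q}=\max_{l\le B}\ \operatorname*{argmin}_{0\le k\le q}\ \sum_{i\le k}\xi_{il}.$$

**Part (a).** Drop the index $l$. The $k$th partial sum is negative exactly when $W_{\le k}$ lies in the open ball whose diameter joins
$$-Z_{\le k}/\alpha\qquad\text{and}\qquad\alpha Z_{\le k}/(\alpha^2+2).$$
This ball has radius $r\|Z_{\le k}\|$. It contains the centered ball of radius $\alpha\|Z_{\le k}\|/(\alpha^2+2)$. Let $\pi(Z)$ be the conditional probability of the union of these $q$ events. Then $P(F_{B,q}=0)=\mathbb E(1-\pi(Z))^B$.

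Substitute $Z_k=B^{-1/k}z_k$, and fix $z$ with nonzero entries. Then $\|Z_{\le k}\|\sim B^{-1/k}|z_k|$. Any two of the events intersect with probability $o(1/B)$, because the later one confines a further coordinate of $W$ to a shrinking interval. Hence
$$B\pi(Z)\to\sum_{k=1}^q(2\pi)^{-k/2}v_kr^k|z_k|^k.$$

The centered balls give $\pi(Z)\ge c\max_k\min(1,|Z_k|^k)$. So the region $\|Z\|_\infty>1$ contributes at most $e^{-cB}$. On its complement, the integrand is dominated by $\exp(-c\sum_k|z_k|^k)$. Dominated convergence gives
$$B^{\sum_k1/k}\,P(F_{B,q}=0)\to\prod_{k=1}^q\frac1{\sqrt{2\pi}}\int_{\mathbb R}\exp\{-(2\pi)^{-k/2}v_kr^k|z|^k\}\,dz,$$
which is the stated constant.

**Part (b).** A Gaussian integral shows that $\psi(t)=\mathbb E\log\mathbb E(e^{-t\xi_1}\mid Z_1)$. This function is strictly convex, has $\psi'(0)=-(\alpha^2+1)<0$, and tends to infinity. Let $t^*>0$ be its minimizer. Fix an infinite sequence $Z$ with $k^{-1}\sum_{i\le k}Z_i^2\to1$, which holds almost surely.

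Chernoff's bound gives
$$P\Big(\sum_{i\le k}\xi_i\le0\ \Big|\ Z\Big)\le e^{-kI_\alpha+o(k)}.$$
For any $\delta>0$, sum this over $k\ge(1+\delta)\log B/I_\alpha$ and over the $B$ splits. This proves the upper bound.

For the lower bound, take $t>t^*$ and tilt the conditional law of each of $\xi_1,\dots,\xi_k$ by $e^{-t\xi_i}$. The tilted means and variances are affine in $Z_i^2$, and the average of the means tends to $-\psi'(t)<0$.

By Kolmogorov's maximal inequality, with tilted probability tending to one, the first $k$ partial sums stay within $o(k)$ of the line of slope $-\psi'(t)$. On that event the minimizer over $0,\dots,q$ is at least $(1-o(1))k$, for every $q\ge k$. Under the original conditional law, the event has probability at least
$$\exp\{k(\psi(t)-t\psi'(t))-o(k)\}.$$

Take $k=\lfloor(1-\delta)\log B/I_\alpha\rfloor$ and $t$ sufficiently close to $t^*$. Then $B$ times this probability tends to infinity. The $B$ walks are independent given $Z$, so one of them realizes the event with probability tending to one. Letting $\delta\downarrow0$ completes the proof. ∎
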